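# FBstab Can Fail to Stabilize for Every Iteration Budget: Tight Bounds for Model Predictive Control with a Nonsmooth Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** FBstab converges linearly on every solvable convex quadratic program (QP) with a fixed regularization parameter $\sigma$ and no constraint qualification. We show that this guarantee does not extend to closed-loop operation with $\ell$ warmstarted proximal steps per sample, however large $\ell$ is. For every exponentially unstable linear plant, symmetric model predictive control (MPC) with a sufficiently heavy 1-norm input weight, in standard sparse epigraph form, is unstable for all $\sigma$ and $\ell$. In an explicit example with $\sigma\le10^{-4}$, every small nonzero initial state leads to a permanent oscillation of amplitude $\Theta(\sigma/\ell)$, although every QP encountered is nondegenerate. In a strongly convex example with one variable, no fixed preconditioner restores stability. We also prove converse results for exponentially stabilizing controllers whose optimal input is Lipschitz in the QP data. If the primal-dual solution set at the equilibrium is bounded, the local asymptotic error is $O(\sigma/\ell)$. If the value function is differentiable there, a finite budget gives local exponential stability.

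## 1 Introduction

A linear MPC controller solves a QP at each sampling instant. In real time only a limited number of iterations is available, so the solver is started from its previous output and stopped early. The plant and the solver then form one dynamical system, whose stability does not follow from that of the exact controller.

The usual conclusion is that a sufficiently large, fixed number of iterations preserves stability. This is proved in [5] for q-linearly convergent solvers when the optimality conditions are strongly regular, and a related Lyapunov analysis is given in [6]. For quadratic costs there are closed-loop analyses of gradient methods [7], distributed methods [8] and ADMM [9,10]. For primal-dual methods, strong regularity requires the linear independence constraint qualification (LICQ). This typically fails at the equilibrium of 1-norm MPC [11].

FBstab [1] was designed to remove such assumptions. It applies the proximal point algorithm [2] to both the primal and the dual variables [3], and evaluates each step by a semismooth Newton method. The earlier solver QPNNLS [4] regularizes only the primal variables. FBstab converges linearly whenever a solution exists [1, Theorem 3], and $\sigma$ need not tend to zero. It is therefore natural to expect that it also removes LICQ from the closed-loop theory.

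We show that it does not, and we determine what is lost.

(i) Near a symmetric rest state, a 1-norm input penalty limits the feedback gain that the solver can produce. The limit is independent of $\sigma$, $\ell$ and the horizon. For a heavy enough weight it prevents stabilization of any given plant with spectral radius above one (Theorem 1).

(ii) In an explicit example, convergence to the origin forces $\sum_k1/\sigma_k$ over one sample to exceed the reciprocal of the state's magnitude infinitely often. This holds for every stopping rule and regularization schedule, provided $\sigma_k$ and the relative inner error are at most $10^{-4}$ (Theorem 2).

(iii) In a second example, every fixed preconditioner fails, whereas one primal proximal step per sample succeeds locally (Theorem 3).

(iv) For exponentially stabilizing controllers with a Lipschitz optimal input, a kink in the value function is the only local obstruction. When the solution set at rest is bounded, $\sigma/\ell$ is the worst possible order of the resulting error (Theorem 4).

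The closest earlier work on the underlying slowdown concerns optimization problems without a plant. Boley [12] describes phases in which ADMM takes constant steps. Lu and Yang [13] show that near-degeneracy slows the primal-dual hybrid gradient method, Díaz et al. [14] bound the slow phase for a wider class of methods, and Kang and Yang [15] study slow regions in conic programming. Here the feedback itself drives the problem toward degeneracy, and the result is a loss of stability that no budget repairs. We know of no earlier result of this kind.

## 2 Problem Setting and Mathematical Preliminaries

Consider the plant $\xi_{t+1}=\mathcal A\xi_t+\mathcal Bu_t$ and the problem

$$
\mathrm{QP}(\xi):\qquad \min_z\ \tfrac12z^THz+f^Tz\quad\text{s.t.}\quad Gz=h(\xi),\quad Az\le b(\xi).
$$

Here $H\succeq0$, the maps $h$ and $b$ are affine, and there are $q$ inequalities. With $x=(z,\lambda,v)$, the optimality conditions are $0\in T(x)+w(\xi)$, where

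$$
T(x)=Kx+N(x),\qquad K=\begin{bmatrix}H&G^T&A^T\\-G&0&0\\-A&0&0\end{bmatrix},\qquad w(\xi)=\begin{bmatrix}f\\h(\xi)\\b(\xi)\end{bmatrix}=\bar w+W\xi,
$$

and $N$ is the normal cone mapping of $\{x:v\ge0\}$. The operator $T$ is maximal monotone. We write $S(w)=\{x:0\in T(x)+w\}$ and $\bar S=S(\bar w)$. These sets are closed and convex. The input $u=\Xi x$ is a block of $z$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Proximal Steps

A proximal step with parameter $\sigma>0$ maps $x$ to the unique $x^+$ with

$$
r^+:=\sigma(x-x^+)\in T(x^+)+w. \tag{1}
$$

We call $r^+$ the residual. Both $x\mapsto x^+$ and $x\mapsto x-x^+$ are nonexpansive [2]. If $r\in T(x)+w$, monotonicity gives $\langle r-r^+,r^+\rangle\ge0$, and hence

$$
\|r^+\|^2+\|r^+-r\|^2\le\|r\|^2. \tag{2}
$$

Steps are exact except in Section 3.2. There we allow a relative error $\delta$, meaning that some vector $e$ satisfies

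$$
e\in T(x^+)+w+\sigma(x^+-x),\qquad\|e\|\le\delta\sigma\|x^+-x\|. \tag{3}
$$

The error criterion in the proof of [1, Theorem 3] implies (3).

### 2.2 The Closed Loop

At time $t$ the solver starts from $x_{t-1}$ and takes $\ell_t\ge1$ steps on $\mathrm{QP}(\xi_t)$, with parameters $\sigma_{t,1},\dots,\sigma_{t,\ell_t}$. It returns $x_t$, and $u_t=\Xi x_t$ is applied. We denote the last residual by $r_t$ and define the *effort*

$$
\Lambda_t=\sum_{k=1}^{\ell_t}\frac1{\sigma_{t,k}}.
$$

For constant parameters, $\Lambda_t=\ell/\sigma$.

A *rest state* is a pair $(0,\bar x)$ with $\bar x\in\bar S$ and $\Xi\bar x=0$. It is *unstable* if, for some $\varrho>0$, trajectories starting arbitrarily close to it reach $\|\xi_t\|\ge\varrho$.

## 3 Closed-Loop Lower Bounds

All three results have the same cause. At rest the multipliers are not unique. For small $\xi\ne0$, the optimal multipliers can lie a fixed distance from the current ones, but a proximal step moves them by only $O(\|\xi\|/\sigma)$. Until they arrive, the solver applies the wrong feedback.

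### 3.1 A Gain Limit for 1-Norm MPC

Suppose that the cost contains $\|Ru\|_1$, with $R$ invertible, represented by a cost term $\mathbf 1^Ts$ and the rows

$$
Ru-s\le0,\qquad -Ru-s\le0. \tag{4}
$$

The rest of the QP is arbitrary. Suppose also that some $\bar x\in\bar S$ has all multipliers of (4) at least $\mu>0$. Both rows are then active, so $(0,\bar x)$ is a rest state.

If $\mathrm{QP}(0)$ is solvable and symmetric under a sign change of the states and inputs, we can take $\mu=1/2$. Indeed, stationarity in $s$ makes each pair of multipliers sum to one, and a solution can be averaged with its mirror image.

Let $\omega=\|W\|>0$. In the sparse MPC formulation of [1], $\xi$ enters only through the initial condition, so $\omega=1$ for every horizon.

**Lemma 1 (Gain limit).** *Let $x_{-1}=\bar x$, $\xi_{-1}=0$ and $\tau_t=\sum_{j=0}^t\|\xi_j-\xi_{j-1}\|$. If $\omega\sum_{j=0}^t\Lambda_j\tau_j<\mu$, then $\|Ru_t\|\le\omega\tau_t/\sqrt2$.*

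**Proof.** Put $r_{-1}=0$. For each $j$,

$$
r_{j-1}+W(\xi_j-\xi_{j-1})\in T(x_{j-1})+w(\xi_j).
$$

By (2) and induction, every residual in sample $j$ has norm at most $\omega\tau_j$. By (1),

$$
\|x_t-\bar x\|\le\omega\sum_{j\le t}\Lambda_j\tau_j<\mu .
$$

The multipliers of (4) are therefore positive at $x_t$, and the corresponding components of $N(x_t)$ vanish. The corresponding blocks of $r_t$ are $s-Ru_t$ and $s+Ru_t$. Thus $2\|s\|^2+2\|Ru_t\|^2\le\omega^2\tau_t^2$. ∎

**Theorem 1 (Instability of 1-norm MPC).** *Let $\mathcal A$ have spectral radius greater than one. There are constants $\beta,c>0$ and a cone $\mathcal C$ with nonempty interior, depending only on $\mathcal A$, with the following property. Consider any QP as above with $\omega\|\mathcal BR^{-1}\|\le\beta$, and any parameters, possibly adaptive, with $\Lambda_t\le\Lambda<\infty$. If $x_{-1}=\bar x$ and $\xi_0\in\mathcal C\setminus\{0\}$, then*

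$$
\sup_t\|\xi_t\|\ge\frac{c\mu}{\omega\Lambda}.
$$

*In particular, the rest state is unstable for every $\sigma>0$ and every $\ell\ge1$.*

**Proof.** Write $\xi=\xi^u+\xi^c$ along the invariant subspaces for the eigenvalues of modulus greater than one and at most one, respectively. For small $\gamma>0$ there are norms on these subspaces with

$$
|\mathcal A\xi^u|\ge(1+3\gamma)|\xi^u|,\qquad|\mathcal A\xi^c|\le(1+\gamma)|\xi^c|.
$$

Set $|\xi|=\max(|\xi^u|,|\xi^c|)$ and $\mathcal C=\{\xi:|\xi^c|\le|\xi^u|\}$.

Suppose that $\xi_j\in\mathcal C$ and $|\xi_j|\ge(1+2\gamma)|\xi_{j-1}|$ for $0\le j\le t$. This holds for $t=0$. Summing geometric series gives

$$
\tau_t\le C_1|\xi_t|,\qquad\sum_{j\le t}\tau_j\le C_2\|\xi_t\|,
$$

where $C_1$ and $C_2$ depend only on $\mathcal A$. Put $c=1/C_2$.

If $\|\xi_t\|<c\mu/(\omega\Lambda)$, Lemma 1 gives $\|\mathcal Bu_t\|\le\beta C_1|\xi_t|$. Choose $\beta$ so that this implies $|\mathcal Bu_t|\le\gamma|\xi_t|$. Then

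$$
|\xi^u_{t+1}|\ge(1+2\gamma)|\xi_t|\ge|\xi^c_{t+1}|,
$$

so the hypothesis holds at $t+1$. The state therefore grows geometrically until it reaches the stated bound. ∎

Multiplying all cost weights by a constant leaves the exact control law unchanged. A large enough constant gives $\omega\|\mathcal BR^{-1}\|\le\beta$, and the threshold in the sparse formulation is independent of the horizon. Unit input weights can already suffice.

**Example 1.** Take $\xi_{t+1}=2\xi_t+u_t$ and the cost $\sum_i(|u_i|+2|\xi_{i+1}|)$, in sparse form with any horizon. By backward induction the exact law is $u=-2\xi$, which reaches the origin in one step.

Now apply Lemma 1 with $\mu=1/2$ and $\omega=R=1$, starting from any $\xi_0>0$. While the state grows by a factor of at least $5/4$ per sample, we have $\tau_t=\xi_t$ and $\sum_{j\le t}\tau_j\le5\xi_t$. If $\xi_t<\sigma/(10\ell)$, the lemma gives $\xi_{t+1}\ge(2-1/\sqrt2)\xi_t>\tfrac54\xi_t$. Thus every positive initial state reaches at least $\sigma/(10\ell)$.

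### 3.2 Persistent Oscillation

Theorem 1 leaves open whether the state converges after its excursion. The next example rules this out. Consider

$$
\xi_{t+1}=-7.5\,\xi_t+7u_t,\qquad y_t=u_t-\xi_t, \tag{5}
$$

a minimum-phase plant with its zero at $-1/2$. The controller minimizes $|u|+2|y|$. With $z=(u,s_1,s_2)$, it solves

$$
\begin{aligned}
\min\ s_1+2s_2\quad\text{s.t.}\quad&u-s_1\le0,&&-u-s_1\le0,\\
&u-s_2\le\xi,&&-u-s_2\le-\xi.
\end{aligned} \tag{6}
$$

The multipliers are $v_1,v_2$ for the first line and $v_3,v_4$ for the second. The exact law is $u=\xi$, which gives $\xi_{t+1}=-\xi_t/2$.

For $\xi>0$ the unique solution is $z=(\xi,\xi,0)$, $v=(1,0,\frac12,\frac32)$. It satisfies LICQ and strict complementarity. The case $\xi<0$ follows from the symmetry that negates $(\xi,u)$ and exchanges $v_1\leftrightarrow v_2$ and $v_3\leftrightarrow v_4$.

**Theorem 2 (Persistent oscillation).** *Let $0<|\xi_0|\le10^{-2}$, and let $x_{-1}$ be any primal-dual solution of $\mathrm{QP}(0)$ or $\mathrm{QP}(\xi_0)$. Let the numbers $\ell_t\ge1$ be arbitrary, and let every step satisfy (3) with $\sigma_{t,k}\le10^{-4}$ and $\delta\le10^{-4}$. Then:*

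*(i) $0<|\xi_t|\le10^{-2}$ for all $t$.*

*(ii) $\Lambda_t>1/|\xi_t|$ for infinitely many $t$.*

*(iii) If $\sigma$ and $\ell$ are constant, then*

$$
\frac{\sigma}{25\,\ell}\le\liminf_{t\to\infty}|\xi_t|\le\limsup_{t\to\infty}|\xi_t|\le\frac{20\,\sigma}{\ell}.
$$

By (ii), exponential convergence of the state requires exponentially growing effort along a subsequence.

We first analyze one step. Define

$$
p=A^Tv+f=(v_1-v_2+v_3-v_4,\ \ 1-v_1-v_2,\ \ 2-v_3-v_4).
$$

Call $x$ *admissible for $\xi$* if $v\ge0$, $\|z\|\le5|\xi|$ and $\|p\|\le|\xi|$. For $|\xi|\le10^{-2}$, admissibility implies

$$
0.99\le v_1+v_2\le1.01. \tag{7}
$$

**Lemma 2 (One step).** *Let $0<\xi\le10^{-2}$, let $x$ be admissible for $\xi$, and let $x^+$ satisfy (3) with $\sigma,\delta\le10^{-4}$. Put $m=\sigma(v^+-v)$. Then:*

*(a) Both $m_1$ and $-m_2$ lie within $0.01\xi$ of $\xi-u^+$.*

*(b) We have $v_1^+>0$ and $0.49\xi\le u^+\le1.01\xi$. If $v_2^+>0$, then $u^+\le0.51\xi$.*

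*(c) We have $v^+\ge0$, $\|z^+\|\le2\xi$ and $\|p^+\|\le0.4\xi$.*

**Proof.** Since $v\ge0$, the vector $r=(p,b-Az)$ belongs to $T(x)+w$. From $\|A\|=2$ and $\|b\|=\sqrt2\,\xi$ we get $\|r\|\le12.5\xi$. Monotonicity and (3) give $\sigma\|x^+-x\|\le\|r\|+\|e\|$, and hence $\sigma\|x^+-x\|\le13\xi$.

The primal rows of (3) read

$$
p^+=e_z-\sigma(z^+-z), \tag{8}
$$

so $\|p^+\|\le14\xi\le0.14$. Since $v^+\ge0$ by (3), it follows that

$$
v_1^++v_2^+\in[0.86,1.14],\qquad v_3^++v_4^+\ge1.86,\qquad|v_3^+-v_4^+|\le1.28 .
$$

Thus $v_3^+,v_4^+>0$, and at least one of $v_1^+,v_2^+$ is positive.

Put $\eta=0.0015\xi$. Then $\|e\|\le\eta$ and $\|A^Tm\|=\sigma\|p^+-p\|\le\eta$. Writing $e_i$ for the dual components of $e$, the dual rows of (3) say

$$
m_i\ge(Az^+-b)_i+e_i,\quad\text{with equality if }v_i^+>0. \tag{9}
$$

(a) Rows 3 and 4 of (9) are equalities. Their sum gives $|s_2^+|\le1.5\eta$. Their difference, with the first component of $A^Tm$, gives

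$$
|m_1-m_2-2(\xi-u^+)|\le3\eta.
$$

Since $|m_1+m_2|\le\eta$, both $m_1$ and $-m_2$ lie within $2\eta$ of $\xi-u^+$.

(b) Rows 1 and 2 of (9) now give

$$
s_1^+\ge(2u^+-\xi)-3\eta,\qquad s_1^+\ge(\xi-2u^+)-3\eta .
$$

If the corresponding multiplier is positive, $s_1^+$ is within $3\eta$ of the term in parentheses. Also, $v_i^+=0$ implies $m_i\le0$. Consequently

$$
\begin{aligned}
v_1^+>0&\ \Rightarrow\ u^+\ge\xi/2-1.5\eta,&\qquad v_1^+=0&\ \Rightarrow\ u^+\ge\xi-2\eta,\\
v_2^+>0&\ \Rightarrow\ u^+\le\xi/2+1.5\eta,&\qquad v_2^+=0&\ \Rightarrow\ u^+\le\xi+2\eta .
\end{aligned}
$$

If $v_1^+=0$, then $v_2^+>0$, and the two resulting bounds contradict each other. Hence $v_1^+>0$, and (b) follows.

(c) We have $|u^+|\le1.01\xi$, $|s_1^+|\le1.03\xi$ and $|s_2^+|\le0.01\xi$, so $\|z^+\|\le2\xi$. Then (8) gives $\|p^+\|\le\eta+7\sigma\xi\le0.4\xi$. ∎

**Proof of Theorem 2.** The point $x_{-1}$ is admissible for $\xi_0$. Suppose that $0<|\xi_t|\le10^{-2}$ and that $x_{t-1}$ is admissible for $\xi_t$. By symmetry, take $\xi_t>0$. By Lemma 2(c), the lemma applies to every step of the sample.

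Put $g_t=-\xi_{t+1}/\xi_t=7.5-7u_t/\xi_t$. By Lemma 2(b),

$$
0.43\le g_t\le4.07,\qquad\text{and}\quad g_t\ge3.93\ \text{ if }v_1,v_2>0\text{ at }x_t. \tag{10}
$$

Thus $\xi_{t+1}$ is nonzero and has the opposite sign. By Lemma 2(c), $x_t$ is admissible for $\xi_{t+1}$. Parts (a) and (b) also give $|m_1|,|m_2|\le0.52|\xi_t|$ at every step.

*Upper bound.* Let $\mu_k$ be the value of $-m_2$ at step $k$. If $v_2$ is positive after that step, then $\mu_k\ge0.48\xi_t$. Otherwise $\mu_k\ge0$. So $v_2$ is nonincreasing during the sample.

If the last value $\mu_{\ell_t}$ is positive, then $v_2$ was positive after all earlier steps, and $\mu_k\ge\frac{12}{13}\mu_{\ell_t}$ for all $k$. By (7),

$$
1.01\ge\sum_k\frac{\mu_k}{\sigma_{t,k}}\ge\tfrac{12}{13}\,\mu_{\ell_t}\Lambda_t .
$$

In either case $\mu_{\ell_t}\le1.1/\Lambda_t$. Lemma 2(a) gives $u_t\ge0.99\xi_t-\mu_{\ell_t}$, and therefore

$$
|\xi_{t+1}|\le0.57|\xi_t|+8/\Lambda_t. \tag{11}
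$$

Since $\Lambda_t\ge10^4$, we obtain $|\xi_{t+1}|\le10^{-2}$. This completes the induction and proves (i). Inequality (11) also gives the upper bound in (iii).

*Lower bound.* We claim that

$$
\Lambda_{t+1}|\xi_{t+1}|\le1\quad\Longrightarrow\quad|\xi_{t+2}|\ge1.6\,|\xi_t|. \tag{12}
$$

Again take $\xi_t>0$, so that $v_1>0$ at $x_t$. If also $v_2>0$ there, then $g_t\ge3.93$.

Otherwise $v_1\ge0.99$ by (7). During the next sample $v_1$ changes by at most $0.52\Lambda_{t+1}|\xi_{t+1}|\le0.52$, so it stays positive. Since $\xi_{t+1}<0$, the mirror image of Lemma 2(b) gives $v_2>0$ at $x_{t+1}$. Thus $g_{t+1}\ge3.93$. In both cases $g_tg_{t+1}\ge0.43\cdot3.93>1.6$, which proves (12).

If (ii) failed, (12) would make the state unbounded, contrary to (i).

Finally, let $\Lambda_t=\ell/\sigma$. By (10) and (12), $|\xi_{t+2}|\ge1.6|\xi_t|$ whenever $|\xi_t|\le0.24\,\sigma/\ell$. In all cases $|\xi_{t+2}|\ge0.43^2|\xi_t|$. Each of the even and odd subsequences therefore exceeds $0.24\,\sigma/\ell$ at some time, and afterwards stays above $0.43^2\cdot0.24\,\sigma/\ell>\sigma/(25\ell)$. ∎

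**Remark 1.** Start from the solution of $\mathrm{QP}(0)$ with $v_1=v_2=1/2$, and take $\sigma\le10^{-4}$ and $0<\xi\le\sigma/(2\ell)$. By Lemma 2, the input after $\ell$ steps is at most $0.51\xi$, while the optimal input is $\xi$. So the linear rate in [1, Theorem 3] cannot be strengthened to a warmstart estimate $|u-u^*|\le c_\ell|\Delta\xi|$ with $c_\ell\to0$, even for this one family of QPs.

### 3.3 Preconditioning

The preceding results concern a given scaling of the constraints. We now give an example that no rescaling repairs. Let $\xi_t=(y_t,y_{t-1})$ and $a>0$, and consider

$$
y_{t+1}=-ay_t+a^2u_t,\qquad\min_u\ \tfrac12u^2-u\quad\text{s.t.}\quad u\le0,\quad u\le-y_{t-1}. \tag{13}
$$

The QP is strongly convex and strictly feasible. Its solution is $u_t=-\max(0,y_{t-1})$.

A *locally affine solver of order $d$* is a recursion

$$
x_t=\Psi(x_{t-1},y_{t-1})\in\mathbb R^d,\qquad u_t=U(x_{t-1},y_{t-1}),
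$$

together with a point $\bar x$ satisfying three conditions:

1. $\Psi(\bar x,0)=\bar x$ and $U(\bar x,0)=0$.
2. $\Psi$ and $U$ are affine near $(\bar x,0)$.
3. $J=\partial_x\Psi(\bar x,0)$ has spectral radius at most one.

The last condition holds whenever $\bar x$ is stable for the solver running on the fixed problem $\mathrm{QP}(0)$.

**Theorem 3 (No fixed preconditioner suffices).**

*(i) For every $a>0$, the exact controller in (13) is globally exponentially stabilizing, and $\xi_6=0$.*

*(ii) If $a\ge3d+4$, then $(0,\bar x)$ is unstable for every locally affine solver of order $d$.*

*(iii) In particular, let $a=13$. For every symmetric $M\succ0$ and every $\ell\ge1$, taking $\ell$ steps $M(x-x^+)\in T(x^+)+w(\xi_t)$ per sample makes the rest state with $\bar x=(0,\frac12,\frac12)$ unstable.*

**Proof.** (i) Substituting $y_t=a^t\eta_t$ gives

$$
\eta_{t+1}=-\eta_t-\max(0,\eta_{t-1}).
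$$

One of $\eta_{-1},\eta_0,\eta_1$ is nonpositive. If $\eta_j\le0$, then $\eta_{j+2}=-\eta_{j+1}$. Hence there is $j\le2$ with $\eta_j\le0\le\eta_{j+1}$. For this $j$,

$$
\eta_{j+2}=-\eta_{j+1}\le0,\qquad\eta_{j+3}=0,\qquad\eta_{j+4}=0 .
$$

Thus $\xi_6=0$. The closed-loop map is globally Lipschitz and fixes the origin, so exponential stability follows.

(ii) Near $(0,\bar x)$, the closed loop is linear in $(\xi_t,x_{t-1}-\bar x)\in\mathbb R^{d+2}$. Since $u_t$ does not depend on $y_t$, its matrix has trace $-a+\operatorname{tr}J$. The modulus of this trace is at least $a-d\ge2(d+2)$, so some eigenvalue $\zeta$ has $|\zeta|\ge2$.

An associated eigenvector $X$ has a nonzero $\xi$-component, because $\zeta$ is not an eigenvalue of $J$. Multiply $X$ by a complex number so that it is small and this component has nonzero real part. Then $\operatorname{Re}(\zeta^tX)$, $t\le0$, is a closed-loop trajectory in these coordinates. It tends to the rest state as $t\to-\infty$ and has $\xi_0\ne0$. This proves instability.

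(iii) The point $\bar x$ solves $\mathrm{QP}(0)$ and has positive multipliers. Near the rest state a step is therefore

$$
x^+-\bar x=(M+K)^{-1}\big(M(x-\bar x)-W\xi\big).
$$

For $\xi=0$ this map is nonexpansive in the norm induced by $M$, by monotonicity. Its $\ell$-fold composition is thus a locally affine solver of order 3, and (ii) applies. ∎

The choice of $M$ covers all rescalings of the variables and constraints, separate regularization parameters for each constraint, and the primal-dual hybrid gradient method [18]. The proof follows a classical pattern, in which linearization excludes smooth stabilizers while a nonsmooth one may still exist; compare [17].

**Remark 2.** The failure is caused by regularizing the dual variables. A primal proximal step, as in [4], minimizes $\frac12u^2-u+\frac\sigma2(u-u_{t-1})^2$ subject to the constraints in (13). If $u_{t-1}\ge-1/\sigma$, its unconstrained minimizer is nonnegative, so it returns the exact input. One such step per sample is locally stabilizing.

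## 4 Convergence Analysis

We now show that the order $\sigma/\ell$ is the worst possible, and that the kink in the value function is needed. Steps are exact, with constant $\sigma\le1$ and constant $\ell$. Put $\Lambda=\ell/\sigma$.

**Assumption 1.** $\mathrm{QP}(\xi)$ is solvable for $\xi$ near $0$. There is $L$ such that $\|\Xi x-\Xi x'\|\le L\|w-w'\|$ for all $w,w'$ near $\bar w$, $x\in S(w)$ and $x'\in S(w')$. The origin is locally exponentially stable under the exact law.

The Lipschitz condition holds when $H\succ0$, since the primal solution is then a continuous piecewise affine function of $w$ on a convex polyhedron. It also holds for (6): for data near $\bar w$, stationarity forces $v_3,v_4>0$, so $u=(b_3-b_4)/2$. Thus the examples of Sections 3.2 and 3.3 satisfy Assumption 1. Both have bounded $\bar S$.

**Theorem 4 (Matching upper bounds).** *Let Assumption 1 hold, and put $E_t=\|\xi_t\|+\operatorname{dist}(x_{t-1},\bar S)$. There are constants $C,\Lambda_0,\varrho>0$ and $\rho<1$, independent of $\sigma\in(0,1]$ and $\ell$, such that the following hold whenever $\ell/\sigma\ge\Lambda_0$ and $E_0\le\varrho$.*

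*(i) If $\bar S$ is bounded, then $E_t\le C\rho^tE_0+C\sigma/\ell$.*

*(ii) If the optimal value of $\mathrm{QP}(\xi)$ is differentiable at $\xi=0$, then $E_t\le C\rho^tE_0$.*

Part (ii) requires neither LICQ nor strict complementarity. For part (i), the general $O(\ell^{-1/2})$ residual bound for monotone operators [19] is too weak. We use the following estimate instead.

**Lemma 3 (Residual and diameter).** *There is $C_K$, depending only on $K$, with the following property. For any $w$, any $\sigma\le1$ and any consecutive proximal iterates $x^0,\dots,x^\ell$, the last residual satisfies*

$$
\|r^\ell\|\le C_K\,D/\Lambda,\qquad D=\operatorname{diam}\{x^0,\dots,x^\ell\}.
$$

**Proof.** The *pattern* of $x$ is the index set $I$ consisting of all components of $(z,\lambda)$ and those components of $v$ with $v_i^+>0$. There are at most $\nu=2^q$ patterns. On points of pattern $I$, (1) gives $x^+-x=L_Ix+c_I$, where $c_I$ is independent of $x$ and

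$$
L_I=\operatorname{diag}\big(-(K_{II}+\sigma\,\mathrm{Id})^{-1}K_{II},\ -\mathrm{Id}\big).
$$

Since $K_{II}+K_{II}^T\succeq0$, we have $\ker K_{II}=\ker K_{II}^T$. The kernel and range of $L_I$ are therefore orthogonal. Let $\Pi_I$ be the orthogonal projector onto this kernel. On the range of $K_{II}$, the first block has inverse $-(\mathrm{Id}+\sigma K_{II}^\dagger)$. Hence

$$
\Pi_IL_I=0,\qquad\|y-\Pi_Iy\|\le\kappa_0\|L_Iy\|,\qquad\kappa_0=1+\max_I\|K_{II}^\dagger\| . \tag{14}
$$

Put $d_k=x^{k+1}-x^k$, $\theta=1/(6\nu(2\nu+\kappa_0))$ and $\vartheta=\sqrt{1-\theta^2}$. By (2), $\|d_k\|$ is nonincreasing, and we may assume $d_{\ell-1}\ne0$. Divide $0,\dots,\ell-1$ into consecutive phases, starting a new phase when $\|d_k\|$ falls below $\vartheta$ times its first value in the current phase.

Consider a phase with more than $\nu+1$ indices. Relabel them $0,\dots,n+\nu$, and put $s=\|d_0\|$. By (2), consecutive vectors $d_k$ in this phase differ by at most $\theta s$.

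For each $k\le n$, two of the points $x^k,\dots,x^{k+\nu}$ have the same pattern $I$. Call them $x^i$ and $x^j$, with $i<j$, and put $\bar d=(x^j-x^i)/(j-i)$. Then

$$
\|L_I\bar d\|=\frac{\|d_j-d_i\|}{j-i}\le\theta s,\qquad\|\bar d-d_k\|\le\nu\theta s,\qquad\|\bar d-d_i\|\le\nu\theta s .
$$

Since $\Pi_Id_i=\Pi_Ic_I$, (14) gives

$$
\|d_k-\Pi_Ic_I\|\le(2\nu+\kappa_0)\theta s=\frac{s}{6\nu}.
$$

Thus $d_0,\dots,d_n$ lie in a union of at most $\nu$ balls of radius $s/(6\nu)$, and consecutive terms differ by at most that radius. To travel from $d_0$ to $d_k$, jump to the last term up to $d_k$ in the current ball, take one step, and repeat. Each ball is used at most once, so $\|d_k-d_0\|\le s/2$. Summing gives $D\ge\|x^n-x^0\|\ge ns/2$.

Since $s\le D$, every phase has at most $\nu+1+2D/s\le(\nu+3)D/s$ indices. The first step lengths of successive phases decrease by at least the factor $\vartheta$, and all are at least $\|d_{\ell-1}\|$. Therefore

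$$
\ell\le\frac{(\nu+3)D}{(1-\vartheta)\|d_{\ell-1}\|}.
$$

As $\|r^\ell\|=\sigma\|d_{\ell-1}\|$, the claim follows. ∎

**Proof of Theorem 4.** Below, $C$ denotes constants independent of $\sigma$ and $\ell$. The graph of $S$ is a finite union of polyhedra. By Robinson's theorem [16], there is $\kappa$ such that

$$
\operatorname{dist}(x,\bar S)\le\kappa\|w-\bar w\|\qquad\text{for all }x\in S(w)\text{ and all }w\text{ near }\bar w. \tag{15}
$$

*Residual estimates.* Fix a sample with $E_t$ small. Denote its iterates by $x^0=x_{t-1},\dots,x^\ell=x_t$ and its residuals by $r^k$. Let $\bar x$ be the projection of $x^0$ onto $\bar S$, and put

$$
\Delta=W\xi_t,\qquad s=\|\Delta\|+\|x^0-\bar x\|\le CE_t .
$$

By (2), a step from $\bar x$ has residual norm at most $\|\Delta\|$. Nonexpansiveness of $x\mapsto x-x^+$ then gives $\|r^1\|\le s$, and (2) gives $\|r^k\|\le s$ for all $k$. Since $x^k\in S(\bar w+\Delta-r^k)$, (15) yields

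$$
\operatorname{dist}(x^k,\bar S)\le2\kappa s\qquad(k\ge1). \tag{16}
$$

In case (i) the iterates therefore lie in a fixed bounded set, and Lemma 3 gives

$$
\|r_t\|\le C/\Lambda. \tag{17}
$$

In case (ii), weak duality shows that $-W^Tx$ is a subgradient of the value function at $0$ for every $x\in\bar S$. These vectors coincide, so $\Delta$ is orthogonal to $\bar S-\bar S$. With (16), this gives $|\langle\Delta,x^k-\bar x\rangle|\le2\kappa s^2$. Monotonicity gives $\langle r^k-\Delta,x^k-\bar x\rangle\ge0$. Hence

$$
\|x^k-\bar x\|^2\le\|x^{k-1}-\bar x\|^2-\frac2\sigma\langle r^k,x^k-\bar x\rangle\le\|x^{k-1}-\bar x\|^2+\frac{4\kappa s^2}{\sigma}.
$$

The diameter of the iterates is thus at most $2s\sqrt{1+4\kappa\Lambda}$. Since $\Lambda\ge1$, Lemma 3 gives

$$
\|r_t\|\le CE_t/\sqrt\Lambda. \tag{18}
$$

*Interconnection.* The exact closed-loop map $F$ is Lipschitz near $0$. By exponential stability, there are $\rho_1\in(0,1)$ and $t_0\ge1$ with $\|F^{t_0}(\xi)\|\le\rho_1^{t_0}\|\xi\|$ locally. Define

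$$
V(\xi)=\max_{0\le j<t_0}\rho_1^{-j}\|F^j(\xi)\|.
$$

Near $0$ this function is Lipschitz, and it satisfies $\|\xi\|\le V(\xi)\le C\|\xi\|$ and $V(F(\xi))\le\rho_1V(\xi)$. Since $x_t\in S(w(\xi_t)-r_t)$, Assumption 1 and (15) give

$$
V(\xi_{t+1})\le\rho_1V(\xi_t)+C\|r_t\|,\qquad\operatorname{dist}(x_t,\bar S)\le\kappa\|W\|V(\xi_t)+\kappa\|r_t\| .
$$

Choose $\alpha>0$ with $\rho_2=\rho_1+\alpha\kappa\|W\|<1$. The quantity $Y_t=V(\xi_t)+\alpha\operatorname{dist}(x_{t-1},\bar S)$ is equivalent to $E_t$ up to constant factors, and

$$
Y_{t+1}\le\rho_2Y_t+C\|r_t\| .
$$

Insert (17) or (18). For $\Lambda$ large enough, a small sublevel set of $Y_t$ is invariant, so all the local estimates remain valid. Iterating proves (i) and (ii). ∎

## 5 Conclusions

Primal-dual proximal regularization removes LICQ from the convergence theory of a single QP, but it cannot remove it from the general stability theory of real-time MPC. When the value function has a kink at the equilibrium, the closed loop can be unstable for every iteration budget, and in one example for every fixed preconditioner as well. Under Assumption 1 with a bounded solution set, the worst-case local asymptotic error has exact order $\sigma/\ell$. Under the same assumption, a finite budget suffices when there is no kink.

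These results do not contradict the theorems or experiments of [1]. At the default value $\sigma\approx10^{-8}$, the oscillation in Theorem 2 lies below the default solver tolerance, so its practical effect concerns implementations that need larger regularization. For guarantees, the consequence is that a general asymptotic stability theorem for this warmstarted scheme must either restrict the MPC problem or allow unbounded effort as the state approaches the equilibrium.
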